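# ON RANDOMIZATIONS THAT JUSTIFY REGRESSION ADJUSTMENTS

Claude

*Autonomous unpublished manuscript*

In Neyman's nonparametric model, regression estimates from a completely randomized experiment are biased. Can the bias be removed by randomizing differently, and leaving the regression alone? With two equal groups, one continuous covariate and a common slope, it cannot: there are responses for which the estimate has the wrong sign at every assignment. In all other cases, under mild conditions on the covariates, a large enough experiment admits a randomization that gives exact unbiasedness for all responses. We determine how many complete randomizations must be drawn before one can be accepted. With $n$ subjects and $k$ treatments, the best possible order is $n^{(k-1)/2}$ for one covariate, $(\log n)^{k-1}$ for two, and 1 for three or more.

**1. Introduction.** Freedman (2008) studied multiple regression in the model of Neyman (1923), and showed that complete randomization does not make the estimates unbiased. His finite-sample exceptions restrict the responses. For instance, his Theorem 5 requires additive effects as well as equal groups. Later work gets exact unbiasedness by changing the estimator [Wu and Gagnon-Bartsch (2018), Chang, Middleton and Aronow (2024), Abadie et al. (2025)].

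There is another possibility. In a remark on his Theorem 5, Freedman mentions Cox (1956). Cox assumed additivity, and obtained an unbiased treatment mean square in the analysis of covariance by giving the assignments unequal probabilities. Suppose we drop additivity and allow any probabilities at all. Is there a randomization under which the ordinary regression estimator is exactly unbiased, whatever the responses may be? If so, how far must it be from complete randomization? We have not found these questions in the literature. We answer both, for Freedman's estimator and for the interacted estimator of Lin (2013).

There are $n$ subjects, $k\ge2$ treatments and $d\ge1$ covariates. Subject $i$ would respond $y_{it}$ to treatment $t$; these are fixed numbers. A bar denotes an average over all subjects, and the parameters are $\beta_t=\bar y_t$. The covariate vector $z_i$ is known before assignment, and is normalized so that

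$$\bar z=0,\qquad \overline{zz'}=I. \tag{1}$$

An *assignment* divides the subjects into groups of given sizes $n_t=np_t$. Write $t(i)$ for the treatment given to $i$, and $T_{it}$ for the indicator that $t(i)=t$. Let $[x]_t$ be the average of a variable $x$ over group $t$, and put

$$m_t=[z]_t,\quad N_t(x)=[xz]_t-[x]_tm_t,\quad D_t=[zz']_t-m_tm_t',\quad D=\sum_tp_tD_t.$$

Thus $\sum_tp_tm_t=0$ and $D=I-\sum_tp_tm_tm_t'$. Regressing the observed response on the $k$ dummies and $z$ gives the *multiple regression estimator*

$$\hat\beta_s=[y_s]_s-m_s'D^{-1}\sum_tp_tN_t(y_t). \tag{2}$$

Fitting separate slopes in each group gives the *interacted estimator*

$$\hat\beta_s=[y_s]_s-m_s'D_s^{-1}N_s(y_s). \tag{3}$$

A *randomization* is a probability $P$ on the assignments for which the estimator is defined. It may depend on the covariates, but not on the responses. We say that $P$ *justifies* the estimator if

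$$E_P(\hat\beta_s-\hat\beta_t)=\beta_s-\beta_t\quad\text{for all }s,t\text{ and all responses}. \tag{4}$$

Let $P_{\rm CR}$ be complete randomization, the uniform distribution on assignments. The *cost* of $P$ is the maximum of $P/P_{\rm CR}$. If $P$ is implemented by drawing complete randomizations and accepting or rejecting them, the cost is the expected number of draws. Let $\Gamma_n$ be the least cost of a justifying randomization, with $\Gamma_n=\infty$ if there is none.

Our constructions use a familiar fact, in essence the existence criterion for logistic regression [Silvapulle (1981)]. Proofs are collected in the Technical Appendix.

PROPOSITION 1. *Let $\mathcal F$ be a linear space of functions of the assignment, in which every nonzero member is positive somewhere. Let $\Lambda$ give positive weight to each assignment. Then $\sum\Lambda\log(1+\exp f)$ has a unique minimizer $f^*\in\mathcal F$. Every member of $\mathcal F$ has expectation 0 under*

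$$P\ \propto\ \frac{\Lambda}{1+\exp(-f^*)}. \tag{5}$$

We will take $\mathcal F$ to contain the errors of the estimator. The difficulty is to show that no combination of errors has the same sign, or nearly always the same sign, across assignments. For that we need some conditions.

CONDITION #1. The numbers $k$, $d$ and $p_t>0$ are fixed, while $n\to\infty$ through values that make each $np_t$ an integer.

CONDITION #2. Before normalization, the covariate vectors are drawn independently from a density with finite fourth moments. They are then held fixed.

CONDITION #3. The density is positive and Lipschitz in a neighborhood of its mean.

These conditions say nothing about the responses. The sampling in Condition #2 only serves to describe typical covariates: (4) is required to hold exactly for the covariates at hand.

**2. A case where no randomization will do.** We call the multiple regression estimator with $k=2$, $d=1$ and $n_1=n_2$ the *exceptional case*.

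THEOREM 1. *In the exceptional case, suppose no assignment has $m_1=0$. Suppose also that some $z_i=0$, or else that $\sum_i1/z_i\ne0$. Then there are responses with $\beta_1-\beta_2<0$, although $\hat\beta_1-\hat\beta_2>0$ at every assignment where the estimator is defined. In particular, $\Gamma_n=\infty$.*

For even $n\ge4$, the hypotheses hold for almost every covariate.

EXAMPLE 1. Take four subjects, with

$$z\propto(-1,-2,-3,6),\qquad y_1=(7,4,3,0),\qquad y_2=(1,4,5,8).$$

The true difference is $-1$. Table 1 covers all six assignments. The difference in means is always right, and regression always gets the sign wrong.

TABLE 1. *Estimates of $\beta_1-\beta_2$*

| Group 1 | Difference in means | Multiple regression |
|---|---|---|
| {1,2} or {3,4} | −1 | 0.098 |
| {1,3} or {2,4} | −1 | 1.353 |
| {1,4} or {2,3} | −1 | 4.000 |

In a large experiment some assignments are almost balanced, so the true difference in Theorem 1 will be close to 0. The theorem rules out exact unbiasedness. It does not say the bias must be large.

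**3. Asymptotics for the cost.** Every justifying randomization satisfies one identity for each subject. Let $\Omega_t=p_t(1-p_t)^{-1}D^{-1}$ for the estimator (2), and $\Omega_t=D_t^{-1}$ for (3).

PROPOSITION 2. *If $P$ justifies the estimator, then for every $i$,*

$$E_P\big[m_{t(i)}'\Omega_{t(i)}m_{t(i)}\big]=E_P\big[m_{t(i)}'\Omega_{t(i)}z_i\big]. \tag{6}$$

Roughly, the group containing subject $i$ must be as close to the population mean as that subject is. So the hardest subjects to accommodate are those with nearly average covariates. The relevant summary turns out to be the mean of $|z_i|^{-2}$, whose order is

$$L=n\ \text{ if }d=1,\qquad L=\log n\ \text{ if }d=2,\qquad L=1\ \text{ if }d\ge3.$$

Let $q=(k-1)d$, the number of free coordinates in $m_1,\dots,m_k$.

THEOREM 2. *Assume Conditions #1–#3. Consider either estimator, and exclude the exceptional case. With probability tending to 1, there is a justifying randomization that gives positive probability to every assignment. Moreover, $\Gamma_n/L^{q/2}$ and its reciprocal are bounded in probability. That is,*

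$$\Gamma_n\asymp\begin{cases}n^{(k-1)/2}&\text{if }d=1,\\ (\log n)^{k-1}&\text{if }d=2,\\ 1&\text{if }d\ge3.\end{cases} \tag{7}$$

The upper bound is attained by (5), with $\Lambda$ proportional to

$$w_\delta=\exp\Big(-\frac n{2\delta^2}\sum_tp_t|m_t|^2\Big) \tag{8}$$

and $\delta$ a small multiple of $L^{-1/2}$. In words, draw an assignment and accept it with probability $w_\delta/(1+\exp(-f^*))$.

EXAMPLE 2. Freedman's setting has three treatments and one covariate. His estimator can be justified, and the number of draws needed is of order $n$. Now give each subject two more covariates, consisting of independent normal noise, and enter them in the regression. The number of draws becomes bounded. The same device works in the exceptional case, where the cost was infinite.

REMARKS. (i) The construction usually gives more than (4). Each $\hat\beta_t$ is itself unbiased for the interacted estimator, and for the multiple regression estimator if $q\ge2$. In the latter case, every subject gets treatment $t$ with probability exactly $p_t$, so the unadjusted means are unbiased too.

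(ii) The theory of regression adjustment is usually governed by the largest leverage [Lei and Ding (2021)]. Here it is governed by the harmonic mean of the leverages $|z_i|^2/n$. The break at three covariates occurs because $|z|^{-2}$ becomes integrable at 0, as it does in Stein's phenomenon.

(iii) Survey samplers have designs that make a regression estimator unbiased [Singh and Srivastava (1980)], and volume sampling does the same for least squares [Dereziński and Warmuth (2018)]. Those designs select one sample. An experiment must select $k$ samples that partition the population, and Theorem 1 shows that this changes the answer.

(iv) Discrete covariates behave differently. A saturated regression is conditionally unbiased under complete randomization [Miratrix, Sekhon and Yu (2013)].

**4. The gain in precision.** Freedman also showed that adjustment can hurt asymptotic precision. For slightly more than the minimum cost, that problem disappears along with the bias. Let $\tilde y_t$ be the residual when $y_t$ is regressed on $1$ and $z$ over the whole population, and put

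$$\Sigma_{st}=\big(1\{s=t\}/p_t-1\big)\operatorname{cov}(\tilde y_s,\tilde y_t). \tag{9}$$

THEOREM 3. *Under the hypotheses of Theorem 2, let $\omega_n\to\infty$. With probability tending to 1, there is a justifying randomization with the following properties. Its cost is $O(\omega_nL^{q/2})$ in probability. The Prokhorov distance between the law of $\sqrt n(\hat\beta-\beta)$ and $N(0,\Sigma)$ tends to 0 in probability, as does $n\operatorname{cov}(\hat\beta)-\Sigma$. Convergence is uniform over responses whose fourth moments are below a given bound.*

For comparison, take any fixed slopes $b_t$. Under complete randomization, the covariance matrix of the estimators $[y_t]_t-b_t'm_t$ is $\Sigma/(n-1)$ plus a nonnegative definite matrix, by Proposition 1 in Freedman (2008). So $\Sigma$ is the best that linear adjustment can do under complete randomization; it is the limit reached by Lin (2013).

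The weight (8) is a smoothed version of the rerandomization criterion of Morgan and Rubin (2012), and it is known that stringent rerandomization approaches this precision [Li and Ding (2020), Wang and Li (2022)]. Theorem 3 adds that the regression estimator can be exactly unbiased at the same time.

**5. Recommendations for practice.**

(i) With two equal groups and one continuous covariate, an investigator who wants exact unbiasedness must change the estimator. Blocking, matching and rerandomization will not suffice.

(ii) In a small experiment, justification can be checked directly. Requirement (4) is linear in $P$, so $\Gamma_n$ is the value of a linear program.

(iii) In a large experiment, $f^*$ solves a smooth convex problem in $O(n)$ variables. However, the objective is a sum over all assignments, and our cost does not include the work of solving that problem. Nor do we say how large $n$ must be.

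(iv) Standard errors must take account of the design. Nothing here validates the nominal formulas.

## TECHNICAL APPENDIX

PROOF OF PROPOSITION 1. The objective is strictly convex. It exceeds $\sum\Lambda f^+$, which is positive on the unit sphere of $\mathcal F$. So it has a unique minimizer. Setting the derivative in direction $g\in\mathcal F$ to zero gives $E_Pg=0$. □

PROOF OF THEOREM 1. Choose a variable $x$ with $xz$ constant and $\bar x>0$. This can be the indicator of a subject with $z_i=0$, or else $\pm1/z$. Let $y_1=x$ and $y_2=-x$, so $\beta_1-\beta_2=2\bar x$. Since $m_2=-m_1$, we have $D=1-m_1^2$ and $N_1(x)-N_2(x)=-2m_1\bar x$. By (2),

$$\hat\beta_1-\hat\beta_2=\frac{2\bar x}{1-m_1^2}.$$

There are finitely many assignments, so this always exceeds $2\bar x+\gamma$ for some $\gamma>0$. Subtract $2\bar x+\gamma$ from $y_1$. □

PROOF OF PROPOSITION 2. Fix $i$ and $t$. Let $y_{it}=1$, with all other responses 0. For the estimator (2),

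$$n\Big(\hat\beta_t-\sum_sp_s\hat\beta_s\Big)=\frac{1-p_t}{p_t}T_{it}-T_{it}m_t'D^{-1}(z_i-m_t),$$

and the expectation must be $1-p_t$. For (3), we have $\hat\beta_s=0$ when $s\ne t$, so $n_t\hat\beta_t=T_{it}-T_{it}m_t'D_t^{-1}(z_i-m_t)$ must have expectation $p_t$. Either way,

$$E_P[T_{it}m_t'\Omega_t(z_i-m_t)]=E_PT_{it}-p_t.$$

Sum over $t$. □

We now isolate what is needed from the covariates. Number the subjects so that $|z_1|\le|z_2|\le\cdots$. Call a sequence of covariate arrays *regular* if the following hold for some constant $C$ and all large $n$.

- (R1) $\sum_i|z_i|^4\le Cn$, and the empirical distribution converges weakly to a law $F$ with a density.
- (R2) For each $a>0$, $\ \limsup_n\sup_{a\le|v|\le n}|n^{-1}\sum_j\exp(\mathrm iv'z_j)|<1$.
- (R3) $\sum_i|z_i|^{-2}\le CnL$.
- (R4) If $d=1$, then $|\sum_i1/z_i|\le Cn$, and $|z_j|\le Cj/n$ for $j\le\sqrt n$.
- (R5) If $d=2$, then $\sum_i|z_i|^{-1}\le Cn$, and $\sum_i|z_i|^{-2}1\{|z_i|\ge n^{-1/8}\}\ge nL/C$.

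LEMMA A.1. *For each $\alpha>0$, there are sets $\mathcal Z_n$ of covariate arrays, with probability at least $1-\alpha$ for large $n$, such that every sequence chosen from these sets is regular.*

PROOF. We may suppose the raw covariates $X_i$ have mean 0 and covariance $I$. Then $z_i=\hat V^{-1/2}(X_i-\bar X)$ with $\hat V\to I$. The law of large numbers gives (R1). The empirical characteristic function of the $X_i$ is uniformly consistent on $|v|\le2n$: use Hoeffding's inequality on a grid of mesh $1/n$, and the Lipschitz constant $n^{-1}\sum|X_i|$ between grid points. The Riemann–Lebesgue lemma then gives (R2). In these two conditions, the errors can be bounded by deterministic null sequences, with probability tending to 1.

It remains to show that the best constants in (R3)–(R5) are bounded in probability. It is enough to treat each half of the sample separately. Write $\sqrt n\bar X=A+A^*$, where $A$ comes from the half in question. Normalized sums of IID vectors with a density and finite variance converge to the normal in total variation [Prokhorov's theorem; see Bally and Caramellino (2016)]. So $A^*$ may be replaced by an $N(0,I/2)$ vector. The $N(A,I/2)$ density is at most $2^{d/2}\exp|A|^2$ times the standard normal density, and $A$ is tight. Hence $\sqrt n\bar X$ may be replaced by a standard normal vector independent of the half.

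Condition on that vector. We are left with IID variables $U_i=X_i-w$, where $w=O(n^{-1/2})$ is fixed. Near 0, their density is uniformly Lipschitz, and bounded above and below.

Except with probability $O(a^d)$, all $|U_i|\ge an^{-1/d}$. Truncated at that level, $|U_i|^{-2}$ has mean $O(L)$, which gives (R3). If $d=1$, the truncated $1/U_i$ has variance $O(n)$, and has mean $O(1)$ by the Lipschitz condition. Also, the chance that fewer than $j$ of the $|U_i|$ are below $Cj/n$ is at most $\exp(-\kappa Cj)$ for some $\kappa>0$, when $C$ is large and $j\le\sqrt n$. Summing over $j$ completes (R4). If $d=2$, then $E|U_i|^{-1}=O(1)$, while $|U_i|^{-2}1\{|U_i|\ge2n^{-1/8}\}$ has mean of order $\log n$ and variance $O(n^{1/4})$. This gives (R5). □

A conclusion that holds along every regular sequence holds uniformly over $\mathcal Z_n$, as one sees by choosing a nearly worst array for each $n$. So we fix a regular sequence, and take $n$ large. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line. At every assignment,

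$$\kappa I\preceq D_t\preceq I/p_t. \tag{A1}$$

The upper bound follows from (1). If the lower bound failed, a fraction $p_t/2$ of the subjects would lie within $o(1)$ of a hyperplane, along a subsequence. Then $F$ would charge a hyperplane.

Choose $\phi(t)\in\mathbb R^{k-1}$ with $\sum p_t\phi(t)=0$ and $\sum p_t\phi(t)\phi(t)'=I$. Let

$$S=n^{-1/2}\sum_iz_i\phi(t(i))',$$

regarded as a point in $\mathbb R^q$. Then $m_t=S\phi(t)/\sqrt n$ and $w_\delta=\exp(-|S|^2/2\delta^2)$. Let $P_\delta\propto w_\delta P_{\rm CR}$, and put

$$\sigma=\delta/\sqrt{1+\delta^2},\qquad G=S/\sigma,\qquad\mu=\sigma/\sqrt n.$$

For an $n\times k$ array $c$, put

$$\ell_c=\sum_{i,t}c_{it}(T_{it}-p_t),\qquad\|c\|^2=\sum_i\operatorname{var}_p(c_i),$$

where $\operatorname{var}_p(c_i)$ is the variance of $c_{it}$ when $t$ has distribution $p$. Call $c$ *residual* if each column is orthogonal to 1 and to the covariates. Finally, let $P_\circ$ assign subjects independently with probabilities $p_t$. The next lemma is a local limit theorem, proved by the conditioning method of Erdős and Rényi (1959).

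LEMMA A.2. *Let $\delta\ge1/n$, and in* (ii) *and* (iii) *let $\delta\le1$. Both $\delta$ and $c$ may vary with $n$.*

(i) *Let $g_i\ge0$ be functions on the treatments, with $\max g_i\le2\min g_i$ for all but $\sqrt n$ subjects. Then*

$$E_{\rm CR}\Big[w_\delta\prod_ig_i(t(i))\Big]\le C\delta^q\prod_i\sum_tp_tg_i(t).$$

*In particular, $E_{\rm CR}[w_\delta\exp\ell_c]\le C\delta^q$ if $\|c\|$ is bounded.*

(ii) *$E_{\rm CR}w_\delta\sim\sigma^q$. For each $j$, $\ E_\delta|G|^j\le C_j$ and $E_\delta|\ell_c|^j\le C_j\|c\|^j$.*

(iii) *If $c$ is residual, $\|c\|$ is bounded and $\theta$ is fixed, then*

$$E_\delta\exp(\mathrm i\theta\cdot G+\mathrm i\ell_c)=\exp(-|\theta|^2/2)\,E_\circ\exp(\mathrm i\ell_c)+o(1).$$

PROOF. Let $K$ consist of the first $k-1$ group sizes minus their targets. Then $P_{\rm CR}=P_\circ(\,\cdot\mid K=0)$, and $P_\circ(K=0)$ is of order $n^{-(k-1)/2}$. Let $P'$ be any law that assigns subjects independently, with probabilities at least $p_t/2$ for all but $\sqrt n$ subjects. Call the subjects that satisfy this bound "good." With $\|c\|$ bounded, put

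$$\Psi(\xi,\zeta)=E'\exp(\mathrm i\xi\cdot S+\mathrm i\zeta\cdot K/\sqrt n+\mathrm i\ell_c).$$

By Fourier inversion,

$$E'[w_\delta\exp(\mathrm i\theta\cdot G+\mathrm i\ell_c);K=0] \tag{A2}$$

is the average of $\Psi$ over $\xi\sim N(\theta/\sigma,\delta^{-2}I)$ and $\zeta$ uniform on $[-\pi\sqrt n,\pi\sqrt n]^{k-1}$. The joint density of $(\xi,\zeta)$ is at most $C\delta^qn^{-(k-1)/2}$.

We claim that for $|v|\le n$ and $|s|\le\pi$,

$$\sum_{j\ \rm good}[1-\cos(z_j'v+s)]\ge\kappa n\min(|v|^2+s^2,1). \tag{A3}$$

Choose $M$ with $F(|z|\le M)>0$. If $|v|\ge1/M$, use (R2). Otherwise, keep only the subjects with $|z_j|\le M$. Their angles are at most $\pi+1$ in size, where $1-\cos x\ge\kappa x^2$. Their second-moment matrix for $(z,1)$ has a positive definite limit, by (R1). This proves (A3).

Now $\Psi$ is a product over subjects. For subject $j$, the phases at treatments $t$ and $k$ differ by $a_{jt}+c_{jt}-c_{jk}$, where

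$$a_{jt}=\{z_j'\xi(\phi(t)-\phi(k))+\zeta_t\}/\sqrt n.$$

Since $2[1-\cos(a+b)]\ge1-\cos a-b^2$,

$$|\Psi|\le C\exp\Big(-\kappa\sum_{t<k}\sum_{j\ \rm good}(1-\cos a_{jt})\Big).$$

The vectors $\phi(t)-\phi(k)$ for $t<k$ form a basis. So (A3) gives

$$|\Psi|\le C\exp(-\kappa|\xi|^2-\kappa|\zeta|^2)+C\exp(-\kappa n)\quad\text{for }|\xi|\le\kappa n^{3/2}. \tag{A4}$$

Larger $\xi$ have exponentially small probability, because $\delta\ge1/n$. Hence (A2) is $O(\delta^qn^{-(k-1)/2})$.

To get (i), take $c=0$, $\theta=0$ and $P'\propto P_\circ\prod g_i$. For the special case, $g_i(t)=\exp(c_{it}-\sum_sp_sc_{is})$ violates the ratio condition for only boundedly many $i$. The product of the means is bounded, by Hoeffding's lemma.

Next, take $P'=P_\circ$ and $c$ residual. Then $S$, $K$ and $\ell_c$ are uncorrelated, and $S$ has covariance $I$. There are $O(n^{1/8})$ subjects with $\operatorname{var}_p(c_j)>n^{-1/8}$. They contribute $o(1)$ to $S$ and $K/\sqrt n$, since $\max|z_j|=O(n^{1/4})$. Lindeberg's theorem applies to the other subjects. Therefore, for fixed $\xi$ and $\zeta$,

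$$\Psi(\xi,\zeta)=\exp(-|\xi|^2/2)\,\chi(\zeta)\,E_\circ\exp(\mathrm i\ell_c)+o(1),$$

where $\chi$ is the limiting characteristic function of $K/\sqrt n$. Integrate, using (A4) for domination, and divide by $P_\circ(K=0)\sim(2\pi\sqrt n)^{1-k}\int\chi$. The result is

$$E_{\rm CR}[w_\delta\exp(\mathrm i\theta\cdot G+\mathrm i\ell_c)]=\sigma^q\{\exp(-|\theta|^2/2)E_\circ\exp(\mathrm i\ell_c)+o(1)\}.$$

This proves (iii) and the first part of (ii). By (i), $E_\delta\exp(\pm\ell_c/\|c\|)$ is bounded. So is $E_\delta\exp(|S|^2/4\delta^2)=E_{\rm CR}w_{\sqrt2\delta}/E_{\rm CR}w_\delta$. The moment bounds follow. □

The proof of Theorem 1 used a variable $x$ for which $xz$ was affine in $z$. The next lemma limits how nearly that can happen. For $x$ with mean 0, put

$$b=\overline{xz},\qquad B=\overline{xzz'},\qquad\tilde x=x-b'z,\qquad e=xz-b-Bz.$$

All four are linear in $x$. Both $\tilde x$ and the coordinates of $e$ are orthogonal to 1 and $z$. For a variable, $|\cdot|$ is the root sum of squares over subjects. By substitution,

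$$N_t(x)=b+Bm_t+[e]_t-[\tilde x]_tm_t-m_tm_t'b. \tag{A5}$$

LEMMA A.3. (i) *If $d\ge2$ or $b=0$, then $n|b|+n|B|+|x|\le C\sqrt{nL}\,|e|$.*

(ii) *If $d=1$, then $|B|\le C(|b|+|e|)$. Moreover, for fixed $J\ge3$ and large $n$,*

$$|b|\le C|e|+\frac C{n\log J}\sum_{j\le J}|\tilde x_j|,$$

*where $C$ does not depend on $J$.*

PROOF. Let $d\ge2$, and let $\Pi_z$ project onto the orthogonal complement of $z$. Suppose $\int_{|z|\le M}|\Pi_z(b+Bz)|^2dF=0$. Then $b+Bz$ is parallel to $z$ on a set of positive Lebesgue measure. This is a polynomial identity, so it holds everywhere, forcing $b=0$ and $B$ scalar. The corresponding empirical quadratic form converges to the integral, and $\Pi_{z_i}(b+Bz_i)=-\Pi_{z_i}e_i$. Hence, with $\gamma=\operatorname{tr}B/d$,

$$|b|+|B-\gamma I|\le C|e|/\sqrt n.$$

This is trivially true if $d=1$ and $b=0$. In both cases, $|(x-\gamma)z|\le C|e|$. By Cauchy–Schwarz and (R3), $\sum_i|x_i-\gamma|\le C\sqrt{nL}\,|e|$. Since $x$ has mean 0, this sum bounds both $n|\gamma|$ and $|x|$. Claim (i) follows.

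If $d=1$, then $x_i=B+(b+e_i)/z_i$. Sum over $i$, and use (R3) and (R4), to bound $|B|$. Next,

$$b/z_j=\tilde x_j+bz_j-B-e_j/z_j.$$

Sum absolute values over $j\le J$. By (R4),

$$\kappa|b|\,n\log J\le\sum_{j\le J}|\tilde x_j|+CJ(|b|+|e|)+Cn|e|.$$

For large $n$, the term in $|b|$ on the right can be absorbed on the left. □

We now specify $\mathcal F$. For the interacted estimator, it is the span of the errors $\hat\beta_t-\beta_t$, as the responses vary. For the multiple regression estimator with $q\ge2$, it consists of all functions

$$f=\ell_a+\sum_{s<k}m_s'D^{-1}V_s,\qquad V_s=\sum_tp_tN_t(x_{st}), \tag{A6}$$

where the array $a$ and the variables $x_{st}$ are arbitrary. This space contains every $\hat\beta_t-\beta_t$ and every $T_{it}-p_t$. For the multiple regression estimator with $q=1$ and $p_1\ne p_2$, we keep only the subspace consisting of the errors in $\hat\beta_1-\hat\beta_2$.

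Each $f\in\mathcal F$ will be written as

$$f=u+Q+\ell_c+r. \tag{A7}$$

Here $u$ is a linear form in $S$, and $Q$ is a quadratic form. The array $c=c^{(0)}+c^{(1)}+c^{(2)}$ is a polynomial in $S$ whose coefficients are residual arrays, with $c^{(h)}$ homogeneous of degree $h$. The term $Q$ is the leading source of bias, and $r$ is a remainder.

The decomposition will not depend on $\delta$, but the sizes of its parts do. Let $\mathsf E$ denote expectation when $S$ is replaced by $\sigma Z$, with $Z$ standard normal. Put

$$\nu_i^2=\sum_h\mathsf E\operatorname{var}_p(c_i^{(h)}),\qquad\nu^2=\mathsf Eu^2+\sum_i\nu_i^2,\qquad\tau=\sum_{j\le J}\nu_j,\qquad\|Q\|^2=\mathsf EQ^2.$$

Note that $\tau\le\sqrt J\nu$.

LEMMA A.4. *Fix $0<\epsilon<1$, and let $J=\lceil\exp(1/\epsilon)\rceil$. Each $f\in\mathcal F$ has a decomposition* (A7) *such that, for large $n$, uniformly in $f$ and in $1/n\le\delta\le\epsilon/\sqrt L$,*

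$$\|Q\|\le C\epsilon(\nu+\tau),\qquad E_\delta|r|\le o(1)\,\nu.$$

*The constant $C$ does not depend on $\epsilon$.*

PROOF. Throughout, $m_t=\mu G\phi(t)$ and $\mu\sqrt{nL}\le\epsilon$. The first three steps deal with (A6).

*Step* 1. *The decomposition.* We may center each $x_{st}$. Let $x_{s\cdot}=\sum_tp_tx_{st}$. Subtracting $v'z$ from $x_{s1},\dots,x_{sk}$ changes $V_s$ by $-Dv$, and so changes $f$ by $-m_s'v$. That can be offset in $\ell_a$. Thus we may assume $b(x_{s\cdot})=0$. Let $b_{st},B_{st},e_{st}$ be computed from $x_{st}-x_{s\cdot}$. By (A5),

$$V_s=\sum_tp_t\{B_{st}m_t+[e_{st}]_t-[\tilde x_{st}]_tm_t-m_tm_t'b_{st}\}. \tag{A8}$$

The other terms vanish because $\sum_tp_tb_{st}$, $\sum_tp_tm_t$ and $\sum_tp_t[e(x_{s\cdot})]_t$ are all 0. Regressing the columns of $a$ on 1 and $z$ gives $\ell_a=u+\ell_{c^{(0)}}$. Now (A7) holds with

$$Q=\sum_{s,t}p_tm_s'B_{st}m_t,\qquad c^{(1)}_{it}=\frac1n\sum_sm_s'e_{st,i},\qquad c^{(2)}_{it}=-\frac1n\sum_s\tilde x_{st,i}\,m_s'm_t,$$

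$$r=-\sum_{s,t}p_t(m_s'm_t)(m_t'b_{st})+\sum_sm_s'(D^{-1}-I)V_s.$$

The vectors $m_1,\dots,m_{k-1}$ are an invertible linear function of $S$, and $\sum_tp_te_{st}=0$. So the formula for $c^{(1)}$ gives

$$\mu|e_{st}|/n\le C\nu. \tag{A9}$$

If $k\ge3$, we also have

$$\mu^2|\tilde x_{st,i}|/n\le C\nu_i. \tag{A10}$$

For this, it suffices to show that $\mathsf E\operatorname{var}_p(\sum_s\lambda_{st}m_s'm_t)$ is a positive definite form in $\lambda$. If it vanishes, then $m_t'\sum_s\lambda_{st}m_s$ is the same polynomial for every $t$. Set all but the first coordinate of each $m_s$ to 0. We get a quadratic divisible by $k\ge3$ linear forms, no two of which are proportional. The quadratic must vanish, so $\lambda=0$.

*Step* 2. *The bias term.* We claim that

$$\mu^2(|b_{st}|+|B_{st}|)\le C\epsilon(\nu+\tau), \tag{A11}$$

which implies the bound on $\|Q\|$. If $d\ge2$, use Lemma A.3(i) and (A9). If $d=1$ and $k\ge3$, use Lemma A.3(ii), (A9) and (A10).

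In the remaining case, $q=1$ and $f$ is the error in $\hat\beta_1-\hat\beta_2$. Center the responses, and subtract a common multiple of $z$ so that $\sum_tp_tb(y_t)=0$. This does not change $f$. Then $x_{1t}=-y_t/p_2$, and

$$u=b(y_1)m_1-b(y_2)m_2=(1-p_1^2/p_2^2)\,b(y_1)m_1.$$

Since $p_1\ne p_2$, it follows that $\mu|b_{1t}|\le C\nu$. Now (A11) follows from (A9) and the first part of Lemma A.3(ii).

*Step* 3. *The remainder.* We check that $\mu V_s$ has $L^2(P_\delta)$ norm at most $C(\nu+\tau)$. By Lemma A.2(ii), the first and last terms in (A8) are covered by (A11), and the second by (A9). If $k\ge3$, the third is covered by (A10). If $k=2$, let $\tilde a_{it}=\phi(t)\tilde x_{1t,i}/n$. The third term is then $-\mu G\ell_{\tilde a}$, and $c^{(2)}=-\phi(1)\mu^2|G|^2\tilde a$. So $\mu^2\|\tilde a\|\le C\nu$, as needed.

By (A1), $|D^{-1}-I|\le C\mu^2|G|^2$. With (A11), this gives $E_\delta|r|\le C\mu(\nu+\tau)$. Finally, $\mu\to0$ while $J$ is fixed.

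*Step* 4. *The interacted estimator.* Every $f$ has the form $\sum_tp_t(\hat\beta_t-\beta_t)$. Subtracting an affine function of $z$ from $y_t$ does not change the error, so assume $y_t=\tilde y_t$. Let $B_t,e_t$ be computed from $y_t$. By (A5), we can take $u=0$ and

$$Q=-\sum_tp_tm_t'B_tm_t,\qquad c_{it}=\frac{y_{it}-m_t'e_{t,i}+|m_t|^2y_{it}}n,$$

$$r=-\sum_tp_tm_t'(D_t^{-1}-I)N_t(y_t).$$

Let $y_\cdot=\sum p_ty_t$ and $e_\cdot=\sum p_te_t$. The term $c^{(0)}$ gives $|y_t-y_\cdot|/n\le C\nu$. Since $|e(x)|\le|xz|$ and $\mu\max|z_i|\le1$, we get $\mu|e_t-e_\cdot|/n\le C\nu$. Also, $\mathsf E\operatorname{var}_p(m_t'v)=(k-1)\mu^2|v|^2$ for any vector $v$. So the term $c^{(1)}$ and the triangle inequality give $\mu|e_\cdot|/n\le C\nu$, whence $\mu|e_t|/n\le C\nu$. By Lemma A.3(i),

$$\mu^2|B_t|+\mu^2|y_t|/n\le C\epsilon\nu.$$

This bounds $\|Q\|$, and shows that $|m_t||N_t(y_t)|$ has $L^2$ norm at most $C\nu$. By (R1), (A1) and Lemma A.2(ii), $D_t^{-1}-I$ has $L^2$ norm $O(n^{-1/2})$. That bounds $r$. □

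LEMMA A.5. *There is an $\epsilon>0$ such that, for large $n$, uniformly in $f\in\mathcal F$ and $1/n\le\delta\le\epsilon/\sqrt L$,*

$$\kappa\nu\le E_\delta f^+\le E_\delta|f|\le C\nu,\qquad E_\delta f=\mathsf EQ+o(1)\,\nu.$$

*In particular, every nonzero $f\in\mathcal F$ is positive somewhere.*

PROOF. If $\nu=0$, then $f=0$ by Lemma A.4, so suppose $\nu>0$. Consider first an ideal model, where $S$ is replaced by $\sigma Z$ and the dummies in $\ell_c$ are drawn from $P_\circ$ independently of $Z$. Let $p_*=\min p_t$. Until $\epsilon$ is chosen, constants will not depend on $\epsilon$ or $J$.

Fix $Z$. With probability at least $p_*^J$, each subject $j\le J$ gets a treatment that maximizes $c_{jt}$. That subject then contributes at least $\kappa\operatorname{var}_p(c_j)^{1/2}$ to $\ell_c$. The total contribution of the other subjects is independent of this event. It has mean 0, and its fourth moment is at most $C$ times its squared variance. By the Paley–Zygmund inequality, it is at least $\kappa$ standard deviations with probability at least $\kappa$. Thus, given $Z$, with probability at least $\kappa p_*^J$,

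$$\ell_c\ge\kappa H,\qquad\text{where }H=\|c\|+\sum_{j\le J}\operatorname{var}_p(c_j)^{1/2}.$$

Now let $Z$ range over a half of the unit ball on which $u\ge0$. There $u+H$ is at most $C(\nu+\tau)$, and its integral is at least $\kappa(\nu+\tau)$. Both statements follow term by term from the equivalence of norms on polynomials of degree at most 2. The constants are uniform, because the coefficients of each polynomial span a Euclidean space of bounded dimension, and all half-balls are congruent. So $u+H\ge\kappa(\nu+\tau)$ on a subset of measure at least $\kappa$. Hence there is a constant $\kappa_0$ such that

$$|Z|\le1\quad\text{and}\quad u+\ell_c\ge\kappa_0(\nu+\tau)$$

with probability at least $\kappa_0p_*^J$.

By Lemma A.4, we can choose $\epsilon$ so that $|Q|\le\kappa_0(\nu+\tau)/2$ on the unit ball. This fixes $J$. In the ideal model, $(u+Q+\ell_c)^+$ then has expectation at least $\kappa\nu$, while $u+Q+\ell_c$ has expectation $\mathsf EQ$.

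To return to $P_\delta$, normalize so that $\nu=1$. Then $f-r$ is a polynomial with bounded coefficients in $G$ and a fixed number of forms $\ell_a$, where the arrays $a$ are residual and have bounded norm. By Lemma A.2(iii), these variables have the same joint subsequential limits under $P_\delta$ as in the ideal model. Lemma A.2(ii) gives uniform integrability, and the bound on $E_\delta|f|$. So the two expectations above change by $o(1)$, and $r$ contributes $o(1)$. This holds for any sequence of $f$'s and $\delta$'s, hence uniformly. □

PROOF OF THEOREM 2. *The upper bound.* Take $\delta=\epsilon/\sqrt L$ and $\Lambda=P_\delta$. By Lemma A.5, Proposition 1 applies, and the resulting $P$ justifies the estimator. Remark (i) in Section 3 follows from the choice of $\mathcal F$.

Comparing $f^*$ with 0 gives $E_\delta(f^*)^+\le\log2$. So $E_\delta|f^*|\le C$ by Lemma A.5, and the normalizing constant in (5) is bounded away from 0. By Lemma A.2(ii),

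$$P\le CP_\delta\le C\delta^{-q}P_{\rm CR}\le CL^{q/2}P_{\rm CR}.$$

For the lower bound, let $P$ be any justifying randomization, with cost $\Gamma$. There is nothing to prove if $d\ge3$. By (A1), $\kappa I\preceq\Omega_t\preceq CI$.

*The lower bound for $d=1$.* By (6), Cauchy–Schwarz and (R4), $E_Pm_{t(j)}^2\le Cj^2/n^2$ for $j\le\sqrt n$. So for a suitable $C_1$, the event

$$\mathcal A=\{|m_{t(j)}|\le C_1j^2/n\text{ for all }j\le\sqrt n\}$$

has $P(\mathcal A)\ge1/2$. Let $j^*$ be the least $j$ for which subjects $1,\dots,j$ occupy all the groups. If $\mathcal A$ occurs and $j^*=j\le\sqrt n$, then $|S|\le C_1j^2/\sqrt n$, and the first $j-1$ subjects miss some group $t$. Apply Lemma A.2(i) with $\delta=C_1j^2/\sqrt n$, taking $g_i$ to be the indicator of missing $t$ for $i<j$, and $g_i=1$ otherwise. This gives

$$P_{\rm CR}(\mathcal A)\le C\sum_j(1-p_*)^{j-1}(j^2/\sqrt n)^q+k(1-p_*)^{\lfloor\sqrt n\rfloor}\le Cn^{-q/2}.$$

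Hence $\Gamma\ge\kappa n^{q/2}$.

*The lower bound for $d=2$.* We may assume $\Gamma\le n$. Let $\lambda_i^0$ be proportional to $|z_i|^{-2}1\{|z_i|\ge n^{-1/8}\}$, with sum 1. By (R5), $\rho=\sum\lambda_i^0z_i$ is $O(1/L)$. Put $\lambda_i=\lambda_i^0-\rho'z_i/n$. Then $\sum\lambda_i=1$ and $\sum\lambda_iz_i=0$. By (R1) and (R5),

$$\sum|\lambda_i|\le C,\qquad\sum\lambda_i^2\le Cn^{-3/4},\qquad\sum\lambda_i^2|z_i|^2\le C/(nL).$$

Let $W_t=\sum_iT_{it}\lambda_i$ and $R_t=\sum_iT_{it}\lambda_iz_i$. Multiply (6) by $\lambda_i$ and sum:

$$E_P\sum_tW_tm_t'\Omega_tm_t=E_P\sum_tm_t'\Omega_tR_t.$$

We have $P\le Cn^{(k+1)/2}P_\circ$. By Hoeffding's inequality, all $W_t\ge p_t/2$ except with $P$-probability $O(\exp(-\kappa n^{3/4}))$. The integrands are bounded, so Cauchy–Schwarz gives $E_P|S|^2\le CnE_P|R|^2+1/n$.

Put $Y=1+\sqrt{nL}\,|R|$. Then $LE_P|S|^2\le C_2E_PY^2$ for some $C_2$, and

$$C_2\le E_P(2C_2Y^2-L|S|^2)\le2C_2\Gamma\,E_{\rm CR}[Y^2;\ L|S|^2\le2C_2Y^2]. \tag{A12}$$

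The coordinates of $\sqrt{nL}\,R$ are forms $\ell_c$ with bounded norm. So Lemma A.2(i) gives $E_{\rm CR}[\exp Y;|S|\le\delta]\le C\delta^q$ for $\delta\ge1/n$. Splitting according to the integer part of $Y$, we see that the last expectation in (A12) is at most

$$C\sum_{h\ge1}h^2\exp(-h)\,(h/\sqrt L)^q\le CL^{-q/2}.$$

Hence $\Gamma\ge\kappa L^{q/2}$. □

PROOF OF THEOREM 3. Choose $\eta\to0$, with $\eta\ge n^{-1/4}$ and $\eta^{-2q}\le\omega_n$. Let $\delta=\eta/\sqrt L$, so that Lemma A.5 applies at both $\delta$ and $\eta\delta$. Define $P$ by (5), with $\Lambda=P_{\eta\delta}+\eta P_\delta$. This randomization justifies the estimator. Let

$$\psi(x)=\log(1+\exp x)=\log2+x/2+\log\cosh(x/2).$$

Comparison with $f=0$ gives

$$E_{\eta\delta}\psi(f^*)+\eta E_\delta\psi(f^*)\le(1+\eta)\log2. \tag{A13}$$

By Lemma A.5, the size $\nu$ of $f^*$ is $O(1)$ at scale $\eta\delta$, and $O(1/\eta)$ at scale $\delta$. By Lemma A.4, $\|Q\|=O(1/\eta)$ at scale $\delta$. Since $Q$ is quadratic, $\|Q\|=O(\eta)$ at scale $\eta\delta$. Hence $E_{\eta\delta}f^*\to0$.

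Now (A13) shows that $E_{\eta\delta}\log\cosh(f^*/2)\to0$. Thus $f^*\to0$ in $P_{\eta\delta}$-probability, and the normalizing constant in (5) tends to $1/2$. Consequently, $P-P_{\eta\delta}\to0$ in total variation, and $P\le3\Lambda$. The cost is at most $C(\eta\delta)^{-q}\le C\omega_nL^{q/2}$.

By (A1) and the moment bounds, the fitted slopes and the population slopes are bounded, uniformly over assignments. So for either estimator,

$$\sqrt n(\hat\beta_t-\beta_t)=\sqrt n\,[\tilde y_t]_t+O(|S|).$$

Under $P_{\eta\delta}$, $S\to0$ in probability. The first term on the right is $\ell_c$ for a residual array with bounded norm and entries $O(n^{-1/4})$. Under $P_\circ$, these $k$ forms have covariance matrix $\Sigma$. Lindeberg's theorem and Lemma A.2(iii) give the normal approximation under $P_{\eta\delta}$, and hence under $P$. By Lemma A.2(ii) and $P\le3\Lambda$, fourth moments are bounded, so the covariances converge too. The argument applies to any sequence of responses with bounded fourth moments, which gives the uniformity. □
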